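\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{defi}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rema}{Remark}[section]
\newenvironment{dem}{\par\noindent{\bf Proof: }}{$\quad\Box$\par\medskip}
\newcommand{\UN}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bF}{\bar F}
\newcommand{\bPhi}{\bar\Phi}

\begin{document}
\title{Optimal safety areas for epidemic spread\\ under arbitrary feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\\
Marr\'on and Tablar obtained safety areas of asymptotic level $(\epsilon,\alpha)$ for an epidemic whose environment is independent of the noise, has rapidly converging averages and has a known limit covariance. We construct an area of level $(\epsilon,\alpha)$, relative to the average conditional law of the observed radii, for every sample size and with no assumption on the process.

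Under a convergence condition weaker than theirs, the width of the excluded strip is the empirical quantile of the radii of order
$$1-\epsilon+\frac{z\gamma+o_P(1)}{\sqrt n}.$$
Here $z$ is any number chosen above the normal quantile $z_{\alpha/2}$, and $\gamma^2$ is the mean squared error of a forecast. Without information on the environment one gets $\gamma^2=\epsilon(1-\epsilon)$. When the effect of the environment can be learned, one gets the reduced variance due to heterogeneity, without knowing it. We prove a matching lower bound, which holds separately for each fixed environment. The earlier bounds that are valid under arbitrary dependence give a correction of order $\sqrt{\log n/n}$, even on independent and identically distributed data.

\section{Introduction}

A rule that declares a region safe during an epidemic meets two difficulties:
\begin{itemize}
\item[a)] The environment reacts to the epidemic. Travel is restricted after a large outbreak and resumes after a quiet period, so the regime in force depends on the past noise.
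\item[b)] The record is finite and its law is unknown. One cannot tell from it whether a limit theorem already applies.
\end{itemize}

We use the model of Marr\'on and Tablar \cite{MT}. The infected region at time $n$ is a compact set $S_n\subset\mathbb R^d$, and $S_{n+1}$ is the closed neighbourhood $S_n^{r_{n+1}}$ of $S_n$ of radius $r_{n+1}$. The radius $r_i=r(\xi_i,Y_i)$ depends on an i.i.d.\ noise $\xi$ and on an environment $Y$. It is observed, being half the increment of the diameter. The area $K_{n+1}=(S_n^{\delta_{n+1}})^c$ is reached at time $n+1$ exactly when $r_{n+1}>\delta_{n+1}$. We allow $\delta_{n+1}=\infty$, which gives the empty area.

Let $F_i=F(\cdot\,;Y_i)$ be the distribution function of the radius in the regime $Y_i$, and put
$$\bF_n=\frac1n\sum_{i=1}^nF_i,\qquad N_n(t)=\#\{i\le n:r_i>t\}.$$
We call $n\epsilon-N_n(\delta_{n+1})$ the {\it margin} of the area. A smaller margin means a larger area.

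The main theorem of \cite{MT} assumes that $\xi$ and $Y$ are independent and that, for a continuous and possibly random distribution function $F$,
\begin{equation}\label{A}
\sqrt n\,\sup_t|\bF_n(t)-F(t)|\longrightarrow0\quad\mbox{a.s.}
\end{equation}
It also assumes a limit covariance and an averaged equicontinuity condition, which are used to obtain a Gaussian limit $U$ for the empirical process. Its conclusion is that the margin $\mathbb C_\alpha\sqrt n$, with $P(\sup|U|\ge\mathbb C_\alpha)=\alpha$, gives
\begin{equation}\label{asym}
\limsup_nP\big(1-F(\delta_{n+1})>\epsilon\big)\le\alpha .
\end{equation}

Our purpose is to obtain a guarantee at every $n$ with none of these assumptions, and to determine its exact cost. Theorem \ref{main} gives such an area. When the environment settles down, its margin is $(z\gamma+o_P(1))\sqrt n$, for any chosen $z>z_{\alpha/2}$. By Corollary \ref{fore} one can always take $\gamma^2=\epsilon(1-\epsilon)$, and a learned forecast lowers $\gamma^2$ to the variance of $U$ at the $(1-\epsilon)$-quantile of $F$. Theorem \ref{lower} shows that no $z<z_{\alpha/2}$ is possible. For i.i.d.\ radii and $\epsilon=\alpha=0.05$, the critical constant $z_{\alpha/2}\gamma$ is about $0.43$, whereas $\mathbb C_\alpha$ is about $1.36$.

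For i.i.d.\ radii the problem is that of the tolerance limits of Wilks \cite{W}, and these extend to independent radii by a theorem of Hoeffding \cite{H}. Einmahl and He \cite{EH} attain the reduced variance asymptotically, for independent data in known groups. Under arbitrary dependence $\bF_n$ cannot always be estimated \cite{RST}. Mineiro and Howard \cite{MH} introduced confidence bands for $\bF_n$ that are always valid but may be trivial, and we adopt their target. The closest work is that of Hultberg, Zachariah and Ribeiro \cite{HZR}, whose bands depend on the depth of a binary search tree. The bands of \cite{MH,HZR} hold for all $n$ and $t$ at once, which is more than we ask. They lead to margins of order $\sqrt{n\log n}$ on i.i.d.\ data, and the logarithm remains when $n$ is fixed in advance.

We borrow the tree and its weights from \cite{HZR}, but apply them only to the difference between the final threshold and a running quantile. This makes their cost $o_P(\sqrt n)$ and leaves a single martingale, which we treat by reflection. Reflection is the reason for $\alpha/2$. A related sharp factor two, for one adapted sum compared with a Poisson tail, appears in \cite{S}.

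We use the following conventions:
\begin{itemize}
\item $\Phi$ is the standard normal distribution function, $\bPhi=1-\Phi$ and $\bPhi(z_u)=u$. The numbers $\epsilon,\alpha\in(0,1)$ are fixed.
\item A distribution function and its measure have the same name. For an interval $J$, possibly a single point, $C_n(J)=\#\{i\le n:r_i\in J\}$.
\item The interval {\it between} $s$ and $t$ is $(s\wedge t,s\vee t]$. For this interval $C_n(J)=|N_n(s)-N_n(t)|$.
\item The symbols $o$ and $O$ are understood almost surely, with constants that may be random, and $o_P$, $O_P$ in probability.
\item The letter $m$ runs through $2,4,8,\dots$, and the indices $m<i\le2m$ form a {\it block}. If $c>0$ and $x_m=o(m^c)$, then $\sum_{m<n}x_m=o(n^c)$. The same holds for $O$.
\end{itemize}

\section{Main results}

From now on $(r_i)$ is any sequence of positive random variables adapted to a filtration $(\cF_i)$, and $F_i$ is a regular conditional distribution function of $r_i$ given $\cF_{i-1}$. The setting of \cite{MT} is the case $\cF_i=\sigma(Y,\xi_1,\dots,\xi_i)$. Feedback is included, since $Y_i$ may be any $\cF_{i-1}$-measurable variable when $\xi_i$ is independent of $\cF_{i-1}$.

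The quantity $1-\bF_n(\delta)$ is the probability that one step crosses a strip of width $\delta$, under a regime drawn at random from the $n$ regimes met so far. It makes sense whether or not a limit $F$ exists.

\begin{defi}
The set $K_{n+1}=(S_n^{\delta_{n+1}})^c$ is a finite-sample safety area of level $(\epsilon,\alpha)$ if $\delta_{n+1}$ is computed from the data available at time $n$ and
\begin{equation}\label{fin}
P\big(1-\bF_n(\delta_{n+1})>\epsilon\big)\le\alpha .
\end{equation}
\end{defi}

The next hypothesis will be needed to evaluate the size of our area, but not for its validity.

\medskip\noindent{\bf (H)} There are a constant $\kappa\in[0,1/2)$ and a continuous, possibly random, distribution function $F$ such that, with $q=\min\{t:F(t)=1-\epsilon\}$,
\begin{gather}
\bF_n(q)-F(q)=O(n^{-1/2+\kappa}),\label{H1}\\
\sup_J\big(|\bF_n(J)-F(J)|-\eta F(J)\big)=o(n^{-1/2-\kappa})\quad\mbox{for every }\eta>0.\label{H2}
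\end{gather}
The supremum is over all intervals.

\begin{rema}{\rm
Condition (\ref{A}) implies (H) with $\kappa=0$. Hypothesis (H) also holds if there are finitely many regimes, with continuous laws, whose frequencies tend to positive limits at rate $O(n^{-c})$ for some $c\in(0,1/2]$. Indeed, the supremum in (\ref{H2}) is then eventually zero, and we can take $\kappa=1/2-c$. This covers irreducible finite Markov environments, for which (\ref{A}) usually fails.}
\end{rema}

Some statements also use the limit variance at $q$, which may be random:
\begin{equation}\label{G}
\frac1n\sum_{i=1}^nF_i(q)\big(1-F_i(q)\big)\longrightarrow G\quad\mbox{a.s.}
\end{equation}
By concavity, $G\le\epsilon(1-\epsilon)$ under (H). Write
$$\Delta_n(t)=n\big(1-\bF_n(t)\big)-N_n(t).$$
The following theorem, proved in the Appendix, takes the place of an invariance principle.

\begin{theo}\label{emp}
Assume {\rm (H)}. Then, uniformly over intervals $J$ and points $t$:
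\begin{itemize}
\item[i)] $|C_n(J)-n\bF_n(J)|\le5\sqrt{n\bF_n(J)}\,\log n+o(n^{1/2-\kappa})$.
\item[ii)] $C_{2n}(J)\le18\,C_n(J)+o(n^{1/2-\kappa})$ and $C_n(\{t\})=o(n^{1/2-\kappa})$.
\item[iii)] $\Delta_n(q)=W_n+o(\sqrt n)$, where $W$ is a martingale with $W_0=0$, increments bounded by $1$, and predictable variance $\sum_{i\le n}F_i(q)(1-F_i(q))+o(n)$.
\end{itemize}
\end{theo}

We begin with the rule of \cite{MT} and find its exact asymptotic level, feedback being allowed. For independent radii this is the classical limit law of a sample quantile; see \cite{EH}.

\begin{theo}\label{exact}
Assume (\ref{A}) and (\ref{G}). For $c>0$ let $\delta^c_{n+1}=\min\{t:N_n(t)<n\epsilon-c\sqrt n\}$. Then
$$P\big(1-F(\delta^c_{n+1})>\epsilon\big)\longrightarrow E\,\bPhi\big(c/\sqrt G\big),$$
where $\bPhi(c/0)=0$.
\end{theo}

\begin{dem}
The event is $\{\delta^c_{n+1}<q\}$, that is, $\{N_n(q)+C_n(\{q\})<n\epsilon-c\sqrt n\}$. By (\ref{A}) and Theorem \ref{emp},
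$$N_n(q)+C_n(\{q\})=n\epsilon-W_n+o(\sqrt n).$$
If a martingale $W$ has bounded increments and its predictable variance divided by $n$ tends to $G$, then $W_n/\sqrt n$ converges in law to $\sqrt G\,Z$, with $Z$ standard normal and independent of $G$ \cite[Corollary 3.1]{HH}. This law has no atom at $c$, and the result follows.
\end{dem}

With the supremum taken over the whole range of the radii, $\sup|U|\ge|U(q)|$, and so $2E\,\bPhi(\mathbb C_\alpha/\sqrt G)\le\alpha$. Thus Theorem \ref{exact} contains the main theorem of \cite{MT}, with $\alpha/2$ in place of $\alpha$.

\begin{rema}{\rm
Without assumptions, no order statistic satisfies (\ref{fin}) for $\epsilon<1/2$ and large $n$. This is the usual obstruction for thresholds \cite{RST,MH}. Take $r_i=1+\sum_{j\le i}\xi_jb^{-j}$, with $\xi_j$ independent and uniform on $\{0,\dots,b-1\}$. The largest radius is $r_n$, and $1-F_i(r_n)=(b-1-\xi_i)/b$ for $i\le n$. Hence $1-\bF_n(r_n)\to(b-1)/(2b)$, which exceeds $\epsilon$ for large $b$. Our rule recognizes such samples from the order in which the radii arrive.}
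\end{rema}

We now construct the area. Choose $\beta\in(0,\alpha)$ and put $z=z_{\beta/2}$ and $a=(\alpha-\beta)/3$. For $s>0$ and $v,L\ge0$ let
$$\rho_s(v,L)=\inf_{j\in\mathbb Z}\Big\{\frac{v}{2^{j+1}s}+(2^js+1)(L+|j|+1)\Big\}.$$
Define the running quantile and its exceedances by
$$\hat q_0=0,\qquad\hat q_i=\min\{t:N_i(t)\le i\epsilon\},\qquad X_i=\UN_{\{r_i>\hat q_{i-1}\}}.$$
A {\it forecast} is a sequence of $\cF_{i-1}$-measurable variables $f_i\in[0,1]$ computed from the data, for instance $f_i=\epsilon$. Given a forecast, set
$$Q_n=\sum_{i=1}^n(X_i-f_i)^2,\qquad k=\lceil n^{2/3}\rceil,\qquad\nu=\frac{nQ_k}{k},$$
$$A_n=z\sqrt{\nu+4a^{-2}+2}+\rho_{\sqrt n}\big(\max\{Q_k,Q_n-\nu\},\,\log(1/a)\big).$$
The term $A_n$ controls the fluctuations along the running quantile.

A second term pays for passing from the running quantile to a threshold $t$ chosen at the end. Among $r_1,\dots,r_i$, let $l_i(t)$ be the largest value $\le t$ and $u_i(t)$ the smallest value $>t$. They equal $-\infty$ and $+\infty$, respectively, when there is no such value. Put
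\begin{align*}
D_n(t)&=\#\{i\le n:\ l_{i-1}(t)<r_i<u_{i-1}(t)\},\\
V_n(t)&=D_n(t)+\#\{i\le n:\ \UN_{\{r_i>t\}}\ne X_i\},\\
R_n(t)&=D_n(t)+\rho_1\big(V_n(t),\,D_n(t)\log2+\log(1/a)\big).
\end{align*}
The number $D_n(t)$ is the depth of $t$ in the binary search tree of the radii. Finally, with $\min\emptyset=\infty$, let
\begin{equation}\label{rule}
\delta_{n+1}=\min\big\{t\in\{r_1,\dots,r_n\}:\ N_n(t)+A_n+R_n(t)\le n\epsilon\big\}.
\end{equation}
The rule uses neither $F$, $G$ nor $\kappa$. Our main result is the following.

\begin{theo}\label{main}
Let $\delta_{n+1}$ be given by (\ref{rule}).
\begin{itemize}
\item[i)] For every adapted sequence of radii, every forecast and every $n$, the set $K_{n+1}=(S_n^{\delta_{n+1}})^c$ is a finite-sample safety area of level $(\epsilon,\alpha)$.
\item[ii)] If {\rm (H)} holds and $Q_n/n\to\gamma^2$ a.s., where $\gamma\ge0$ may be random, then
$$n\epsilon-N_n(\delta_{n+1})=z_{\beta/2}\,\gamma\sqrt n+o_P(\sqrt n).$$
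\item[iii)] If in addition (\ref{A}) holds and $\gamma>0$ a.s., then (\ref{asym}) holds.
\end{itemize}
\end{theo}

\begin{dem}
Let $p_i=1-F_i(\hat q_{i-1})=E(X_i\mid\cF_{i-1})$ and $M_n=\sum_{i\le n}(p_i-X_i)$.

{\it Part i).} Let $\tau$ be the first $i\in\{k,\dots,n\}$ with $Q_i-Q_k>\nu$, and $\tau=n$ if there is none. We use three lemmas from the Appendix. By Lemma \ref{tree}, outside an event of probability at most $a$,
\begin{equation}\label{e1}
\Delta_n(t)\le M_n+R_n(t)\quad\mbox{for all }t.
\end{equation}
By Lemma \ref{refl} with $b=2/a$, outside an event of probability at most $\beta+a$,
\begin{equation}\label{e2}
M_\tau-M_k\le z\sqrt{\nu+4a^{-2}+2}.
\end{equation}
Next apply Lemma \ref{expo} to $Z_i=(X_i-f_i)\UN_{\{i\le k\ {\rm or}\ i>\tau\}}$. The indicator is $\cF_{i-1}$-measurable, and
$$\sum_{i\le n}Z_i^2=Q_k+Q_n-Q_\tau\le\max\{Q_k,Q_n-\nu\}.$$
Hence, outside an event of probability at most $a$,
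\begin{equation}\label{e3}
M_k+M_n-M_\tau\le\rho_{\sqrt n}\big(\max\{Q_k,Q_n-\nu\},\log(1/a)\big).
\end{equation}
The three probabilities add up to at most $\alpha$. When (\ref{e1})--(\ref{e3}) hold,
$$n\big(1-\bF_n(t)\big)\le N_n(t)+A_n+R_n(t)\quad\mbox{for all }t.$$
If $\delta_{n+1}$ is finite, this gives $1-\bF_n(\delta_{n+1})\le\epsilon$. If it is infinite, that inequality is trivial.

{\it Part ii).} We have $\nu/n\to\gamma^2$ and $\max\{Q_k,Q_n-\nu\}=o(n)$. Taking a fixed $j<0$ in the definition of $\rho_{\sqrt n}$, the second term of $A_n$ divided by $\sqrt n$ has upper limit at most $2^j(\log(1/a)+|j|+1)$. Letting $j\to-\infty$ gives
\begin{equation}\label{An}
A_n=z\gamma\sqrt n+o(\sqrt n).
\end{equation}
It remains to show that $R_n$ is negligible at the relevant threshold.

We first bound the depth. If an index of the block $(m,2m]$ is counted in $D_n(t)$, its radius lies in $J=(l_m(t),u_m(t))$. Since $C_m(J)=0$, Theorem \ref{emp} ii) shows that there are $o(m^{1/2-\kappa})$ such indices, uniformly in $t$. Summing over blocks,
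\begin{equation}\label{depth}
\sup_tD_n(t)=o(n^{1/2-\kappa}).
\end{equation}

Next we bound $B_n=\#\{i\le n:X_i\ne\UN_{\{r_i>q\}}\}$. Let $J_i$ be the interval between $q$ and $\hat q_i$, so that $i$ is counted in $B_n$ exactly when $r_i\in J_{i-1}$. The bound on ties in Theorem \ref{emp} ii) gives $N_i(\hat q_i)=i\epsilon+o(\sqrt i)$. By (\ref{H1}) and Theorem \ref{emp} iii),
\begin{equation}\label{Nq}
N_i(q)=i\epsilon-W_i+O(i^{1/2+\kappa}).
\end{equation}
Put $W_n^*=\max_{i\le n}|W_i|$. Uniformly for $m\le i<2m$,
$$C_m(J_i)\le C_i(J_i)=|N_i(q)-N_i(\hat q_i)|\le W^*_{2m}+O(m^{1/2+\kappa}).$$
All these intervals have $q$ as an endpoint, so their union is an interval covered by two of them. By Theorem \ref{emp} ii), the block $(m,2m]$ contributes at most $36W^*_{2m}+O(m^{1/2+\kappa})$ to $B_n$. Doob's inequality gives $EW^*_{2m}\le2\sqrt{2m}$, and therefore
\begin{equation}\label{Bn}
B_n=O_P(n^{1/2+\kappa}).
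\end{equation}

Now fix $\eta>0$ and let $t_n=\min\{t:N_n(t)\le n\epsilon-A_n-\eta\sqrt n\}$. For all large $n$ this is one of the radii, and the bound on ties gives
$$N_n(t_n)=n\epsilon-A_n-\eta\sqrt n+o(\sqrt n).$$
By (\ref{An})--(\ref{Bn}),
$$V_n(t_n)\le D_n(t_n)+B_n+|N_n(t_n)-N_n(q)|=O_P(n^{1/2+\kappa}).$$
For a constant $H\ge1$, choose $j$ in the definition of $\rho_1$ with $Hn^\kappa\le2^j<2Hn^\kappa$. By (\ref{depth}), and since $n^\kappa\log n=o(\sqrt n)$,
$$R_n(t_n)\le\frac{V_n(t_n)}{2Hn^\kappa}+o(\sqrt n).$$
As $H$ is arbitrary, $R_n(t_n)=o_P(\sqrt n)$. Thus, with probability tending to one, $t_n$ belongs to the set in (\ref{rule}). In that case $\delta_{n+1}\le t_n$ and
$$N_n(t_n)\le N_n(\delta_{n+1})\le n\epsilon-A_n .$$
Since $\eta$ is arbitrary, (\ref{An}) gives ii).

{\it Part iii).} Use (\ref{e2}) with some $z'\in(0,z)$ in place of $z$. Outside an event of probability at most $2\bPhi(z')+3a$, either $\delta_{n+1}=\infty$ or
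$$1-\bF_n(\delta_{n+1})\le\epsilon-(z-z')\sqrt\nu/n .$$
Since $\nu/n\to\gamma^2>0$, condition (\ref{A}) shows that the upper limit in (\ref{asym}) is at most $2\bPhi(z')+3a$. This tends to $\alpha$ as $z'\uparrow z$.
\end{dem}

We next identify $\gamma$. A countable family of forecasts $(g_{j,i})_{i\ge1}$, $j=1,2,\dots$, can be combined by the standard method of exponential weights \cite[Chapter 3]{CL}:
\begin{equation}\label{agg}
f_i=\frac{\sum_jw_{j,i}\,g_{j,i}}{\sum_jw_{j,i}},\qquad w_{j,i}=2^{-j}\exp\Big(-\frac12\sum_{l<i}(X_l-g_{j,l})^2\Big).
\end{equation}

\begin{cor}\label{fore}
Assume {\rm (H)}.
\begin{itemize}
\item[i)] For $f_i=\epsilon$, the margin is $z_{\beta/2}\sqrt{\epsilon(1-\epsilon)n}+o_P(\sqrt n)$. Under (\ref{A}) alone, this area satisfies (\ref{asym}).
\item[ii)] Suppose that (\ref{G}) holds and that
\begin{equation}\label{approx}
\inf_j\,\limsup_n\frac1n\sum_{i=1}^n\big(g_{j,i}-1+F_i(q)\big)^2=0\quad\mbox{a.s.}
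\end{equation}
Then the forecast (\ref{agg}) gives the margin $z_{\beta/2}\sqrt{Gn}+o_P(\sqrt n)$.
\end{itemize}
\end{cor}

\begin{dem}
Put $p_i^*=1-F_i(q)$. By (\ref{H2}) and Theorem \ref{emp} i), both $\bF_n$ and the empirical distribution function tend uniformly to $F$. Hence $F(\hat q_i)\to F(q)$. For $\eta>0$, the interval $I=\{t:|F(t)-F(q)|\le\eta\}$ contains $q$ and eventually contains $\hat q_i$, and then $|p_i-p_i^*|\le F_i(I)$. Since $\bF_n(I)\to F(I)\le2\eta$, we obtain $\sum_{i\le n}|p_i-p_i^*|=o(n)$. The strong law for bounded martingale differences now gives, for each forecast $g$,
\begin{equation}\label{brier}
\sum_{i\le n}(X_i-g_i)^2=\sum_{i\le n}p_i^*(1-p_i^*)+\sum_{i\le n}(p_i^*-g_i)^2+o(n).
\end{equation}
For $g_i=\epsilon$ the right side is $\sum_{i\le n}(p_i^*-2\epsilon p_i^*+\epsilon^2)+o(n)=n\epsilon(1-\epsilon)+o(n)$. Theorem \ref{main} gives i).

The function $x\mapsto\exp(-(X_i-x)^2/2)$ is concave on $[0,1]$. For the forecast (\ref{agg}), Jensen's inequality therefore gives $\sum_jw_{j,i+1}\le e^{-(X_i-f_i)^2/2}\sum_jw_{j,i}$. Multiplying these inequalities,
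$$Q_n\le\sum_{i\le n}(X_i-g_{j,i})^2+2j\log2\quad\mbox{for all }j.$$
Together with (\ref{approx}) and (\ref{brier}), this shows that $\limsup Q_n/n\le G$. Applying (\ref{brier}) to $f$ shows that $\liminf Q_n/n\ge G$. Theorem \ref{main} gives ii).
\end{dem}

\begin{rema}{\rm
For $F_i=F(\cdot\,;Y_i)$, condition (\ref{approx}) holds in each of the following cases.
\begin{itemize}
\item $Y_i$ is observed before step $i$ and the laws $F(\cdot\,;y)$ are known. Take $g_{j,i}=p_i$.
\item $Y_i\in\mathbb R$ is observed before step $i$, its empirical measures are a.s.\ tight, and $F(t;y)$ is unknown but continuous in $y$. Take $g_{j,i}=\varphi_j(Y_i)$, where the $\varphi_j$ are dense in $C(\mathbb R,[0,1])$ for uniform convergence on compact sets.
\item $Y$ is hidden and periodic, with unknown period. Take all periodic sequences of rationals in $[0,1]$.
\end{itemize}
If these assumptions are wrong, the area may be smaller but (\ref{fin}) still holds.}
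\end{rema}

Since $\beta<\alpha$ is arbitrary, every constant above $z_{\alpha/2}\sqrt G$ is attained when $G>0$ and (\ref{approx}) holds. No smaller constant is possible, even for a rule designed for one given environment.

\begin{theo}\label{lower}
For each $n$, let $\delta'_{n+1}$ be a Borel function of $r_1,\dots,r_n$, with values in $[0,\infty]$, that satisfies (\ref{fin}) for every process of radii with its natural filtration. Apply it to independent radii whose non-random laws $F_i$ satisfy {\rm (H)} and (\ref{G}), with $G>0$. Then, for $0<c<z_{\alpha/2}$,
$$\liminf_nP\Big(n\epsilon-N_n(\delta'_{n+1})>c\sqrt{Gn}\Big)\ge2\bPhi(c)-\alpha>0 .$$
\end{theo}

\begin{dem}
Here $q$ and $G$ are not random. Fix $c'>c$ and let $E_n$ be the event that $\Delta_i(q)\ge c'\sqrt{Gn}$ for some $i\le n$. Let $T$ be the first such $i$ on $E_n$, and $T=n$ otherwise. The sequence $\Delta_i(q)$ has independent, bounded, centered increments and variance $Gi+o(i)$. The invariance principle for such sums and the reflection principle give $P(E_n)\to2\bPhi(c')$.

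Fix positive numbers $x_1,\dots,x_n$. Consider the process whose $i$th radius is $r_i$ for $i\le T$ and $x_i$ for $T<i\le n$. For its natural filtration, the conditional law of that radius is $F_i$ if $i\le T$, and the point mass at $x_i$ otherwise. With $\delta'_{n+1}$ evaluated on this process, (\ref{fin}) reads
$$P\Big(\sum_{i\le T}\big(1-F_i(\delta'_{n+1})\big)+\sum_{T<i\le n}\UN_{\{x_i>\delta'_{n+1}\}}>n\epsilon\Big)\le\alpha .$$
Integrate over $(x_i)$ with respect to $F_1\otimes\dots\otimes F_n$. As $T$ is a stopping time, the modified radii and $T$ then have the same joint law as the original radii and $T$. Hence, for the original radii,
\begin{equation}\label{low}
P\big(\Psi_n(\delta'_{n+1})>n\epsilon\big)\le\alpha,
\end{equation}
where
$$\Psi_n(t)=\sum_{i\le T}\big(1-F_i(t)\big)+\sum_{T<i\le n}\UN_{\{r_i>t\}}=N_n(t)+\Delta_T(t).$$
The function $\Psi_n$ is non-increasing.

Let $t_n=\min\{t:N_n(t)<n\epsilon-c\sqrt{Gn}\}$. The bound on ties gives $N_n(t_n)=n\epsilon-c\sqrt{Gn}+o(\sqrt n)$. Let $J$ be the interval between $q$ and $t_n$. By (\ref{Nq}), $C_n(J)=O_P(n^{1/2+\kappa})$, and Theorem \ref{emp} i) gives the same bound for $n\bF_n(J)$. Using that theorem again at each time $i\le n$,
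$$\max_{i\le n}|\Delta_i(t_n)-\Delta_i(q)|\le5\sqrt{n\bF_n(J)}\,\log n+o(\sqrt n)=o_P(\sqrt n).$$
Therefore $\Psi_n(t_n)\ge n\epsilon+(c'-c)\sqrt{Gn}-o_P(\sqrt n)$ on $E_n$.

If the margin of $\delta'_{n+1}$ is at most $c\sqrt{Gn}$, then $\delta'_{n+1}<t_n$, and so $\Psi_n(\delta'_{n+1})\ge\Psi_n(t_n)$. By (\ref{low}),
$$\alpha\ge P(E_n)-P\Big(n\epsilon-N_n(\delta'_{n+1})>c\sqrt{Gn}\Big)-o(1).$$
Let $n\to\infty$ and then $c'\downarrow c$.
\end{dem}

\begin{rema}{\rm
For non-random $G>0$ and $\alpha<1/2$, Theorem \ref{exact} shows that the constant $z_\alpha\sqrt G$ suffices for the asymptotic statement (\ref{asym}) under (\ref{A}). To first order, the cost of validity at every $n$ and under every feedback is thus the replacement of $\alpha$ by $\alpha/2$. We do not claim that the boundary value $z_{\alpha/2}$ is itself attained. The lower-order terms in (\ref{rule}) have not been optimized, and they can dominate at moderate sample sizes.}
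\end{rema}

\section{Appendix}

\noindent{\bf Proof of Theorem \ref{emp}: }
From (\ref{H2}) with $\eta=1/2$ and the continuity of $F$ we have, uniformly in $J$ and $t$,
\begin{equation}\label{dbl}
\bF_{2n}(J)\le3\bF_n(J)+o(n^{-1/2-\kappa}),\qquad\bF_n(\{t\})=o(n^{-1/2-\kappa}).
\end{equation}
The limit $F$ may depend on the future, so in each block we use a grid that is known when the block starts. Let
$$x_j=\min\{t:\bF_m(t)\ge j/m\}\quad(1\le j<m),\qquad x_0=-\infty,\quad x_m=\infty .$$
These points are $\cF_m$-measurable. The $\bF_m$-mass of a cell $(x_j,x_{j+1}]$ is at most $1/m$ plus one atom. By (\ref{dbl}), every cell has $\bF_{2m}$-mass $o(m^{-1/2-\kappa})$, uniformly in $j$.

For $m<n\le2m$ put
$$C(J)=C_n(J)-C_m(J),\qquad\Lambda(J)=\sum_{m<i\le n}F_i(J).$$
If $I=(x_j,x_{j'}]$ and $|\lambda|\le1$, then $\exp\{\lambda(C(I)-\Lambda(I))-\lambda^2\Lambda(I)\}$ is a supermartingale in $n$, because $e^\lambda\le1+\lambda+\lambda^2$. Apply the maximal inequality for nonnegative supermartingales with $\lambda=\pm1/h$, $h=1,\dots,m$, and put $L=4\log m$. There are at most $m^2$ grid intervals. So, outside an event of probability at most $2/m$,
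$$|C(I)-\Lambda(I)|\le\min_{1\le h\le m}\Big(\frac{\Lambda(I)}h+hL\Big)\le2\sqrt{\Lambda(I)L}+L$$
for all of them and all $n$ in the block. By the Borel--Cantelli lemma this holds a.s.\ for all large powers of two $m$.

Any interval lies between two grid intervals, the smaller possibly empty, that differ by at most two cells. Hence, uniformly in $J$ and in $m<n\le2m$,
\begin{equation}\label{block}
|C(J)-\Lambda(J)|\le4\sqrt{\Lambda(J)\log m}+o(m^{1/2-\kappa}).
\end{equation}
For general $n$, sum (\ref{block}) over the blocks with $m<n$, the last one being cut at $n$. There are at most $\log_2n$ of them. The Cauchy--Schwarz inequality and $4/\sqrt{\log2}<5$ give i).

Part i) implies
$$\tfrac12n\bF_n(J)-o(n^{1/2-\kappa})\le C_n(J)\le\tfrac32n\bF_n(J)+o(n^{1/2-\kappa}),$$
and ii) follows from (\ref{dbl}).

For iii), let $q_m=\min\{t:\bF_m(t)\ge1-\epsilon\}$. Define the martingale $W$ by $W_0=W_1=W_2=0$ and
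$$W_i-W_{i-1}=1-F_i(q_m)-\UN_{\{r_i>q_m\}},\qquad m<i\le2m .$$
Let $I_m$ be the interval between $q$ and $q_m$. By (\ref{H1}) and (\ref{dbl}),
$$\bF_m(I_m)=|\bF_m(q)-\bF_m(q_m)|=O(m^{-1/2+\kappa}),$$
and so $\Lambda(I_m)=O(m^{1/2+\kappa})$ throughout the block. Replacing $q_m$ by $q$ changes the partial sums of the increments over the block by $|C(I_m)-\Lambda(I_m)|$, which is $o(\sqrt m)$ by (\ref{block}). It changes the partial sums of $F_i(q_m)(1-F_i(q_m))$ by at most $\Lambda(I_m)=o(m)$. Summing over blocks gives iii). $\quad\Box$

\medskip
The remaining lemmas need no hypothesis on the radii. The first is a form of an exponential inequality of Fan, Grama and Liu \cite{FGL}. Its use with predictable centerings follows Howard et al.\ \cite{HRMS}.

\begin{lem}\label{expo}
Let $(Z_i)$ be adapted, with $|Z_i|\le1$. Put $\Sigma=\sum_{i\le n}(E(Z_i\mid\cF_{i-1})-Z_i)$ and $v=\sum_{i\le n}Z_i^2$. For every $h>0$,
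\begin{equation}\label{sm}
E\exp\Big(\frac{\Sigma-v/(2h)}{h+1}\Big)\le1 .
\end{equation}
Consequently $P\big(\Sigma>\rho_s(v,\log(1/a))\big)\le a$ for every $s>0$.
\end{lem}

\begin{dem}
Let $\lambda=1/(h+1)$. For $|x|\le\lambda$, the power series of the logarithm gives $\log(1-x)\ge-x-x^2/(2(1-\lambda))$. Since $\lambda/(1-\lambda)=1/h$,
$$\exp\big(-\lambda Z_i-\lambda Z_i^2/(2h)\big)\le1-\lambda Z_i .$$
The conditional mean of the right side is at most $\exp(-\lambda E(Z_i\mid\cF_{i-1}))$, and successive conditioning proves (\ref{sm}). For the last claim, use Markov's inequality with $h=2^js$ at the level $e^{|j|+1}/a$, and note that $\sum_{j\in\mathbb Z}e^{-|j|-1}<1$.
\end{dem}

The next lemma uses the weights $2^{-D_n(t)}$ of \cite{HZR}. What matters for us is that its variance term is $V_n(t)$, which near the quantile is of much smaller order than $n$.

\begin{lem}\label{tree}
With probability at least $1-a$, we have $\Delta_n(t)\le M_n+R_n(t)$ for all $t\in\mathbb R$.
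\end{lem}

\begin{dem}
Each word $w\in\{0,1\}^n$ defines adapted intervals $(l_i^w,u_i^w)$, starting from $(-\infty,\infty)$, as follows. If $r_i\notin(l^w_{i-1},u^w_{i-1})$, the interval is unchanged. Otherwise we read the next unused letter of $w$. We move the left endpoint to $r_i$ if the letter is $1$, and the right endpoint to $r_i$ if it is $0$.

Let $\Sigma^w$ and $v^w$ be the quantities of Lemma \ref{expo} for
$$Z_i^w=\UN_{\{r_i>l^w_{i-1}\}}-X_i,\qquad E(Z_i^w\mid\cF_{i-1})=1-F_i(l^w_{i-1})-p_i .$$
By (\ref{sm}) and Markov's inequality, with probability at least $1-a$,
$$2^{-n}\sum_w\exp\Big(\frac{\Sigma^w-v^w/2^{j+1}}{2^j+1}\Big)\le\frac{e^{|j|+1}}a\quad\mbox{for all }j\in\mathbb Z .$$
Fix an outcome in this event and a point $t$. There is a prefix of length $D_n(t)$ such that $l_i^w=l_i(t)$ and $u_i^w=u_i(t)$ for all $i\le n$, whenever $w$ begins with it. These words form a fraction $2^{-D_n(t)}$ of all words, and they share the same $\Sigma^w$ and $v^w$. For any of them, therefore,
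$$\Sigma^w\le\rho_1\big(v^w,\,D_n(t)\log2+\log(1/a)\big).$$
The indicators of $\{r_i>l_{i-1}(t)\}$ and $\{r_i>t\}$ differ only at indices counted in $D_n(t)$. Thus $v^w\le V_n(t)$. Since $F_i(l_{i-1}(t))\le F_i(t)$, we also have
$$\Sigma^w\ge n\big(1-\bF_n(t)\big)-N_n(t)-D_n(t)-M_n .$$
Combining these inequalities proves the lemma.
\end{dem}

The last lemma is a reflection inequality in which time is measured by the observed forecast error. We prove it by Lindeberg's method.

\begin{lem}\label{refl}
Let $k\le n$, let $\nu\ge0$ be $\cF_k$-measurable, and let $\tau$ be the first $i\in\{k,\dots,n\}$ with $Q_i-Q_k>\nu$, or $n$ if there is none. For all $z,b>0$,
$$P\Big(\max_{k\le i\le\tau}(M_i-M_k)\ge z\sqrt{\nu+b^2+2}\Big)\le2\bPhi(z)+\frac2b .$$
\end{lem}

\begin{dem}
Let $\psi(x,s)=\Phi(x/\sqrt s)$. Then $\psi_s=\psi_{xx}/2$, and $\psi_{xx}\ge0$ for $x\le0$. The second and third derivatives of the normal density are bounded in absolute value by $0.4$ and $0.6$, so
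$$|\psi_{xxx}|\le0.4\,s^{-3/2},\qquad|\psi_{xxs}|\le0.3\,s^{-2}.$$
Let $s\ge2$ and $|\zeta|,|e|\le1$. For $u\in[s-1,s]$ it follows that
$$|\psi_{xx}(x+\zeta,u)-\psi_{xx}(x,s)|\le0.7\,(s-1)^{-3/2}.$$
Write $\psi(x+\zeta,s-e^2)=\psi(x+\zeta,s)-\frac12\int_{s-e^2}^s\psi_{xx}(x+\zeta,u)\,du$, and expand the first term by Taylor's formula. This gives
\begin{equation}\label{taylor}
\psi(x+\zeta,s-e^2)\le\psi+\psi_x\zeta+\tfrac12\psi_{xx}(\zeta^2-e^2)+\frac{\zeta^2/15+0.35\,e^2}{(s-1)^{3/2}},
\end{equation}
where $\psi$ and its derivatives on the right are evaluated at $(x,s)$.

Put $\zeta_i=p_i-X_i$ and $e_i=X_i-f_i$. Given $\cF_{i-1}$, the variable $\zeta_i$ is centered and its second moment is at most that of $e_i$. For $i\ge k$ let
$$s_i=\nu+b^2+2-(Q_i-Q_k),\qquad x_i=M_i-M_k-z\sqrt{s_k}.$$
Let $T$ be the minimum of $\tau$ and the first $i\ge k$ with $x_i\ge0$. For $k\le i<T$ we have $x_i<0$ and $s_i\ge b^2+2$. Moreover $s_T\ge b^2+1$.

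Take conditional expectations in (\ref{taylor}) and sum up to $T$. Since $\psi(x_k,s_k)=\bPhi(z)$ and $1/15+0.35<1/2$,
\begin{align*}
E\,\psi(x_T,s_T)&\le\bPhi(z)+\frac12\,E\sum_{k<i\le T}\frac{s_{i-1}-s_i}{(s_{i-1}-1)^{3/2}}\\
&\le\bPhi(z)+\frac12\int_{b^2+1}^\infty\frac{du}{(u-1)^{3/2}}=\bPhi(z)+\frac1b .
\end{align*}
On the event in the statement $x_T\ge0$, so $\psi(x_T,s_T)\ge1/2$. Markov's inequality completes the proof.
\end{dem}

\begin{thebibliography}{99}
\bibitem{CL} Cesa-Bianchi, N. \& Lugosi, G. (2006). {\it Prediction, Learning, and Games.} Cambridge University Press.
\bibitem{EH} Einmahl, J.H.J. \& He, Y. (2026). Tighter confidence intervals for quantiles of heterogeneous data. arXiv:2601.17302.
\bibitem{FGL} Fan, X., Grama, I. \& Liu, Q. (2015). Exponential inequalities for martingales with applications. {\it Electron. J. Probab.} {\bf 20}, No. 1, 1--22.
\bibitem{HH} Hall, P. \& Heyde, C.C. (1980). {\it Martingale Limit Theory and Its Application.} Academic Press.
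\bibitem{H} Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. {\it Ann. Math. Statist.} {\bf 27}, 713--721.
\bibitem{HRMS} Howard, S.R., Ramdas, A., McAuliffe, J. \& Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. {\it Ann. Statist.} {\bf 49}, 1055--1080.
\bibitem{HZR} Hultberg, B., Zachariah, D. \& Ribeiro, A.H. (2026). Anytime valid confidence bands for distribution functions. arXiv:2610.36149.
\bibitem{MT} Marr\'on, B. \& Tablar, A. (2009). Estimation of safety areas for epidemic spread. arXiv preprint.
\bibitem{MH} Mineiro, P. \& Howard, S.R. (2023). Time-uniform confidence bands for the CDF under nonstationarity. arXiv:2302.14248.
\bibitem{RST} Rakhlin, A., Sridharan, K. \& Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. {\it Probab. Theory Related Fields} {\bf 161}, 111--153.
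\bibitem{S} {\it Sharp tail bounds for adapted sums in terms of their compensators} (2026). arXiv:2612.33035.
\bibitem{W} Wilks, S.S. (1941). Determination of sample sizes for setting tolerance limits. {\it Ann. Math. Statist.} {\bf 12}, 91--96.
\end{thebibliography}
\end{document}
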